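# Row preprocessing and the worst-case accuracy of path-following methods for linear programming with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies linear programs with $m$ equality constraints and noise of size $\delta$ in the right-hand side. We ask what accuracy is possible when the constraints are reduced by row operations and an infeasible path-following method is then applied, as Luo and Yao proposed. The problems are normalized so that the data and the feasible set are bounded by constants. The row operations are arbitrary, but they do not depend on the right-hand side. For uniform noise with $\delta\le10^{-5}$, we construct rank-deficient matrices, depending on $\delta$, on which every such method has KKT error $\Omega(\min\{1,m^{1/4}\sqrt\delta\})$ with probability at least $1/2$ for some strictly feasible right-hand side. Relaxing the constraints gives error at most $2\delta$. Then, we prove that every normalized matrix has a row reduction for which the continuous Newton flow matches the lower bound for independent centered noise. For worst-case noise, it is matched up to a factor $O((\ln m)^{1/4})$. Finally, for worst-case noise, we give explicit examples with error $\Omega(\sqrt\delta)$ on a transportation problem and $\Omega(\min\{1,\sqrt{m\delta}\})$ for the QR preprocessing.

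## 1 Introduction

The subject of this article is the linear program

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $c$ are known, but only $\tilde b=b+\xi$ with $\|\xi\|_\infty\le\delta$ is observed. Interior-point codes usually remove dependent rows first [2] and then follow an infeasible path [15, 24]. For noisy data, Luo and Yao [13] replace the first stage by a least-squares reduction, computed by the QR decomposition with column pivoting. Their method, PFMTRLP, then follows a Newton flow with a trust-region step control. They prove convergence from a strictly feasible point under a proximity condition, and they report better robustness than a standard solver.

However, a least-squares reduction repairs only the equations. The reduced system may have no nonnegative solution, and then the path ends early. In Table 3 of [13], noise of size $10^{-5}$ leaves a KKT error above $10^{-2}$ on ten of the eighteen problems. It is therefore natural to ask how much can be gained by a better rank decision, other row operations or a better step control.

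We answer this question in the worst case over normalized problems. We allow any reduction $WAx=W\tilde b$ with $W$ independent of $\tilde b$. It may be followed by any solver whose primal residual lies in the span of $W\tilde b$ and a few fixed directions. For uniform noise and the dimensions specified in Corollary 4.1, the best possible KKT error has the exact order

$$\min\{1,\ m^{1/4}\sqrt\delta\}.$$

Thus half of the digits can be lost, whatever the number of iterations. The loss comes from the form of the method, since a relaxation of the constraints has error at most $2\delta$ on the same problems.

Several earlier works are related. Im and Wolkowicz [10] connect the failure of strict feasibility with degeneracy and instability. Vu, Poirion and Liberti [21] study feasibility and optimal values under random row reductions of exact data. Wojtaszczyk [23] uses a quotient property to explain the stability of equality-constrained $\ell_1$ minimization under noise, and our quantity (2.5) is of this type. Balancing a truncation error against amplified noise is classical in regularization theory [6], but there the loss concerns the solution. Here nonnegativity transfers it to the residual. We know of no earlier lower bound that covers all row reductions.

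Our tools come from approximation theory. The lower bound uses the $\ell_1$-rigidity of random sign matrices, which Malykhin [14] obtains by the counting method of Warren [22] and Alon, Frankl and Rödl [1]. The upper bound combines a change of density in the spirit of Lewis [12] with the random-subspace estimates of Kashin [11], Garnaev and Gluskin [7], and Carl and Pajor [5]. Comparisons of $s$-numbers [18] optimize each width separately. Here one subspace must control both the discarded constraints and the amplified noise (Lemma 4.2).

Section 2 defines the problems and the methods. Section 3 proves the lower bound, and section 4 proves the upper bound. Section 5 gives two explicit examples, and section 6 concludes. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e$ for the vector of ones, $e_j$ for a coordinate vector, and $X=\operatorname{diag}(x)$. The letter $C$ denotes absolute constants that may change from line to line. Arithmetic is exact.

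## 2 Reduction methods and the continuous Newton flow

### 2.1 Normalized problems

We call $A$ *normalized* if

$$\|A\|_\infty\le1,\qquad \|Ax\|_\infty\ge\tfrac12\|x\|_\infty\quad\text{for all }x\ge0,\tag{2.1}$$

where $\|A\|_\infty$ is the largest absolute row sum. Every column then has an entry of modulus at least $1/2$, so $n\le2m$. We call $b$ *admissible* if $b=A\bar x$ for some $0<\bar x\le e$. We always assume $\|c\|_\infty\le1$.

Every linear program with bounds $0\le u\le e$ and a feasible point strictly inside these bounds has this form. It suffices to write the bounds as $\frac12(u+u')=\frac12e$ with $u,u'\ge0$, and to scale the other rows and the objective.

As in [13], we measure a point with $(x,s)\ge0$ by its KKT error

$$E(x,y,s)=\max\{\|Ax-b\|_\infty,\ \|A^Ty+s-c\|_\infty,\ \|Xs\|_\infty\}.$$

Using $\tilde b$ in place of $b$ changes $E$ by at most $\delta$. Our benchmark is the classical relaxation of inexact constraints (see [19]).

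**Property 2.1.** *Let $A$ be normalized, let $b$ be admissible and let $\|\xi\|_\infty\le\delta$. A primal-dual solution of $\min\{c^Tx:\|Ax-\tilde b\|_\infty\le\delta,\ x\ge0\}$ gives $E\le2\delta$.*

**Proof.** The feasible set contains $\bar x$ and is bounded by (2.1). At an optimal point, let $y$ be the difference of the multipliers of the lower and upper row bounds. Then $s=c-A^Ty\ge0$, $Xs=0$ and $\|Ax-b\|_\infty\le2\delta$. ∎

### 2.2 Reduction methods

For a matrix $W$ with $m$ columns, the reduced problem is

$$\min c^Tx\quad\text{subject to}\quad WAx=W\tilde b,\ x\ge0.\tag{2.2}$$

**Definition 2.1.** A *reduction method with $k$ directions* consists of a matrix $W$, a subspace $Z$ with $\dim Z\le k$, and a measurable map from $W\tilde b$ to an output $(x,y,s)$. The output must satisfy $(x,s)\ge0$ and

$$WAx-\omega W\tilde b\in Z\quad\text{for some }\omega\in\mathbb R.\tag{2.3}$$

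The matrix $W$, the subspace $Z$ and the map may depend arbitrarily on $A$, $c$ and $\delta$. The scalar $\omega$ may also depend on $\tilde b$.

**Property 2.2.** *Assume that a solver for (2.2) starts from $x_0=Me$, or from $x_0=\hat x+Me$ with $WA\hat x=W\tilde b$, where $M$ may depend on the reduced data. Assume that $WA(x_{i+1}-x_i)$ is always a multiple of $WAx_i-W\tilde b$. Then every iterate satisfies (2.3) with $Z=\operatorname{span}\{WAe\}$.*

**Proof.** Each primal residual is a multiple of the initial one, which belongs to $\operatorname{span}\{WAe,W\tilde b\}$. ∎

**Remark 2.1.** PFMTRLP is thus a reduction method with one direction and $W=Q_1^T$, where $Q_1$ is the orthonormal factor of the pivoted QR decomposition. Other choices of $W$ give row deletion, the truncated SVD and sketching. Property 2.2 allows arbitrary centering parameters, correctors, separate primal and dual steps, and Mehrotra's starting point [15]. Adding $k$ fixed artificial columns to (2.2) adds at most $k$ directions. The relaxation in Property 2.1 uses $m$ directions.

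### 2.3 The continuous Newton flow

Assume that $WA$ has full row rank. For $z=(x,\hat y,s)$, put

$$F_\mu(z)=\big(WAx-W\tilde b,\ \ A^TW^T\hat y+s-c,\ \ Xs-\mu e\big).$$

We use the Newton flow considered in [13],

$$F_\mu'(z)\frac{dz}{dt}=-F_\mu(z),\qquad z(0)=(e,0,e),\qquad(x,s)>0.\tag{2.4}$$

The effect of the noise is measured by the seminorm

$$\chi(\xi)=\min\{\|v\|_\infty:\ WAv=W\xi\}.\tag{2.5}$$

The effect of the discarded constraints is measured by a number $\eta$ such that

$$\|Av\|_\infty\le\eta\|v\|_\infty\quad\text{for all }v\in\ker(WA).\tag{2.6}$$

**Lemma 2.1.** *Assume that $A$ is normalized, $b$ is admissible and (2.6) holds with $\eta\le1/4$. Let $0<\mu\le\theta\le1$ and $\chi(\xi)\le\theta$. Then the flow (2.4) exists up to $t=\ln(1/\theta)$, and at that time*

$$E(x,W^T\hat y,s)\le2\theta+8\eta.$$

**Proof.** With $\vartheta=\exp(-t)$, equation (2.4) is equivalent to $F_\mu(z)=\vartheta F_\mu(z(0))$, that is,

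$$\begin{aligned}WAx&=(1-\vartheta)W\tilde b+\vartheta WAe,\\ A^TW^T\hat y+s&=(1-\vartheta)c+\vartheta e,\\ Xs&=(\vartheta+(1-\vartheta)\mu)e.\end{aligned}\tag{2.7}$$

Let $v$ attain (2.5). For $\vartheta\in[\theta,1]$, the point $x^\vartheta=(1-\vartheta)(\bar x+v)+\vartheta e$ is positive and solves the first equation.

From (2.1) and (2.6), $\ker(WA)$ contains no nonzero nonnegative vector. By Gordan's theorem, $A^TW^T\hat y<0$ is solvable. Hence the second equation has a solution with $s>0$.

Consequently, (2.7) has a unique solution with $(x,s)>0$ [24, Theorem 2.8]. Its Jacobian is nonsingular, so the solution is smooth in $\vartheta$.

Now let $\vartheta=\theta$. We have $\|x^\theta-\bar x\|_\infty\le2\theta$ and $0<x^\theta\le2e$. The vector $x-x^\theta$ lies in $\ker(WA)$, and its maximum norm is at most $\max\{\|x\|_\infty,2\}$. Thus

$$\tfrac12\|x\|_\infty\le\|Ax\|_\infty\le2+\tfrac14\max\{\|x\|_\infty,2\},$$

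which gives $\|x\|_\infty\le8$. Therefore $\|Ax-b\|_\infty\le8\eta+2\theta$. By (2.7), the other two terms of $E$ are at most $2\theta$. ∎

**Remark 2.2.** With the exact-rank QR reduction, we can take $\eta=0$. Hence, for a fixed matrix, the flow attains error $O(\delta)$ with a constant depending on $A$. The question is what can be guaranteed uniformly in $A$, and the hard matrices below necessarily depend on $\delta$.

## 3 Lower bound analysis

For a given reduction method, we write

$$d=\dim\ker(WA),\qquad\mathcal M=\{h\in\mathbb R^m:Wh\in Z\}.$$

Since $\operatorname{rank}W\ge n-d$, we have

$$\dim\mathcal M\le m-n+d+k.\tag{3.1}$$

The first lemma will be used when many constraints are discarded, and the second when many are kept.

**Lemma 3.1.** *Let $0\ne v\in\ker(WA)$. There are two admissible right-hand sides such that, for every $\xi$, the output for at least one of them satisfies*

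$$\|Ax-b\|_\infty\ge\frac{\|Av\|_\infty}{3\|v\|_\infty}.$$

**Proof.** Assume $\|v\|_\infty=1$ and put $b^\pm=A(\frac12e\pm\frac13v)$. Since $W(b^++\xi)=W(b^-+\xi)$, the two outputs coincide. The claim follows from $\|b^+-b^-\|_\infty=\frac23\|Av\|_\infty$. ∎

**Lemma 3.2.** *Assume that $A$ is normalized, that $\delta\le\epsilon\le1/7$, and that some nonzero $y^0\perp\mathcal M$ satisfies $\|A^Ty^0\|_1=\|y^0\|_1$. Then there is an admissible $b$ with the following property. Whenever $\|\xi\|_\infty\le\delta$ and the output satisfies $\|Ax-b\|_\infty<\epsilon$, there is a vector $v$ with*

$$Av-\xi\in\mathcal M,\qquad\|v\|_\infty<32\epsilon.\tag{3.2}$$

**Proof.** Put $u=A^Ty^0$, and scale $y^0$ so that $\|u\|_1=1$ and $e^Tu\ge0$. The positive entries of $u$ then sum to at least $1/2$. Let $\bar x_j=7\epsilon$ if $u_j>0$, and let $\bar x_j=\epsilon$ otherwise. Then $b=A\bar x$ is admissible and $(y^0)^Tb\ge3\epsilon$.

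By (2.3), $Ax-\omega(b+\xi)\in\mathcal M$. Taking the inner product with $y^0$, we obtain

$$(1-\omega)(y^0)^Tb=\omega(y^0)^T\xi-(y^0)^T(Ax-b)<(1+|\omega|)\epsilon.$$

For $\omega\le1/2$, the left side is at least $3(1-\omega)\epsilon\ge(1+|\omega|)\epsilon$. Hence $\omega>1/2$.

From (2.1), we have $\|x\|_\infty\le2\|Ax\|_\infty<16\epsilon$. Since $x/\omega$ and $\bar x$ are both nonnegative, $v=x/\omega-\bar x$ satisfies (3.2). ∎

The next lemma is a form of the known rigidity of random sign matrices [1, 14]. We include its proof to fix the constants.

**Lemma 3.3.** *Let $N$ be a positive multiple of $256$. There is a matrix $G\in\{-1,1\}^{N\times N}$ with $\|G\|\le6\sqrt N$ such that every subspace $\mathcal F\subset\mathbb R^N$ of codimension at most $N/128$ contains a vector $q$ with $\|q\|_\infty=1$ and $\|Gq\|_\infty\ge N/4$.*

**Proof.** Choose the entries of $G$ as independent random signs, and put $r=N/128$. Warren's theorem [22] implies that $P$ real polynomials of degree at most two in $l\le P$ variables have at most $(22P/l)^l$ sign patterns without zeros. Apply it to the entries of $UV^T$, where $U,V\in\mathbb R^{N\times r}$. It follows that matrices of rank at most $r$ have at most

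$$1408^{N^2/64}\le\exp(0.114N^2)$$

such patterns. By Hoeffding's inequality, $G$ differs from a fixed pattern in at most $N^2/4$ entries with probability at most $\exp(-N^2/8)$. Thus, with probability at least $1-\exp(-0.011N^2)$,

$$\sum_{i,j}|G_{ij}-L_{ij}|\ge N^2/4\quad\text{whenever }\operatorname{rank}L\le r.\tag{3.3}$$

Matrices $L$ with zero entries are covered by continuity.

Take a $1/4$-net of the unit sphere with at most $9^N$ points. Then $\|G\|\le2\max u^TGv$ over pairs of net points [20, section 4.4]. Hoeffding's inequality gives

$$\mathbb P(\|G\|>6\sqrt N)\le81^N\exp(-4.5N)\le\exp(-0.1N).$$

We can therefore fix $G$ satisfying both (3.3) and the norm bound.

Given $\mathcal F$, let each row of $L$ be an $\ell_1$-nearest point of $\mathcal F^\perp$ to the corresponding row of $G$. By (3.3), some row $G_i$ has $\ell_1$-distance at least $N/4$ from $\mathcal F^\perp$. By duality, this distance equals $\max\{G_iq:q\in\mathcal F,\ \|q\|_\infty\le1\}$. ∎

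We now define the hard matrices. Write $x\in\mathbb R^{2N}$ as $x=(p+q,\ p-q)$ with $p,q\in\mathbb R^N$. For a sign matrix $G$ and $0<\tau\le1$, define $A=A(G,\tau)\in\mathbb R^{(2N+1)\times2N}$ by

$$Ax=\Big(p,\ \ \frac\tau NGq,\ \ p_1\Big).\tag{3.4}$$

The last row repeats the first, and the absolute row sums are $1$ or $\tau$. We have $\|x\|_\infty=\max_j(|p_j|+|q_j|)$, and $x\ge0$ means $|q|\le p$. Hence $A$ is normalized.

**Theorem 3.1.** *Let $N$ be a positive multiple of $256$, let $0<\delta\le10^{-5}$, and put*

$$\epsilon=10^{-3}\min\{1,\ N^{1/4}\sqrt\delta\}.$$

*Let $A=A(G,24\epsilon)$ with $G$ from Lemma 3.3, and let $\xi$ be uniform on $[0,\delta]^m$ or on $[-\delta/2,\delta/2]^m$. For every $c$ and every reduction method with $k\le N/256$ directions, there is an admissible $b$ such that*

$$\mathbb P\big(\|Ax-b\|_\infty\ge\epsilon\big)\ge\tfrac12.$$

**Proof.** Put $\tau=24\epsilon$. The assumptions give $\delta\le\epsilon\le1/7$.

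*Case 1: $d\ge N-N/128$.* If some nonzero $v=(p+q,p-q)\in\ker(WA)$ has $\|p\|_\infty\ge\|q\|_\infty$, then $\|Av\|_\infty\ge\frac12\|v\|_\infty\ge3\epsilon\|v\|_\infty$.

Otherwise, the map $v\mapsto q$ is injective on $\ker(WA)$, and its image has codimension at most $N/128$. Lemma 3.3 gives $v\in\ker(WA)$ with $\|p\|_\infty<\|q\|_\infty=1$ and

$$\|Av\|_\infty\ge\tau/4=6\epsilon\ge3\epsilon\|v\|_\infty.$$

In both situations, Lemma 3.1 gives two right-hand sides such that every $\xi$ causes an error of at least $\epsilon$ for one of them. One of the two therefore has this error with probability at least $1/2$.

*Case 2: $d\le N-N/128-1$.* Put $j=N/256$. By (3.1), $\dim\mathcal M\le N-j$. Hence some nonzero $y^0\perp\mathcal M$ is supported on the first block of (3.4). It satisfies $\|A^Ty^0\|_1=\|y^0\|_1$, so we can take $b$ from Lemma 3.2.

There is also a $j$-dimensional subspace orthogonal to $\mathcal M$ and supported on the second block. Let $\Pi$ be the orthogonal projector onto it. If $\|Ax-b\|_\infty<\epsilon$, then (3.2) gives

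$$\|\Pi\xi\|=\|\Pi Av\|\le\frac\tau N\,\|G\|\,\sqrt N\,\|v\|_\infty<4608\,\epsilon^2<\frac{\delta\sqrt j}{12}.\tag{3.5}$$

The last inequality uses $\epsilon^2\le16\cdot10^{-6}\,\delta\sqrt j$.

By Ball's theorem [3], a central section of the unit cube of codimension $j$ has volume at most $2^{j/2}$. By Brunn's theorem, parallel sections are no larger. Thus the density of $\Pi\xi$ is at most $(\sqrt2/\delta)^j$. A ball of radius $a\sqrt j$ in $\mathbb R^j$ has volume at most $(4.2a)^j$. Consequently, (3.5) has probability at most $(4.2\sqrt2/12)^j<1/2$. ∎

**Remark 3.1.** The distribution on $[0,\delta]^m$ with $\delta=10^{-5}$ is the one used in the experiments of [13]. The noiseless problems in Theorem 3.1 are strictly primal feasible. They are also strictly dual feasible, by (2.1) and Gordan's theorem.

## 4 Upper bound analysis

In view of Lemma 2.1, we need a matrix $W$ that makes both (2.5) and (2.6) small. For the truncated SVD, norm equivalence gives (2.6) together with $\chi(\xi)\le\sqrt n\,\|\xi\|/\eta$. We construct a different reduction that replaces $\sqrt n$ by $C\sqrt\Lambda$, where

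$$\Lambda=\ln(2m+2n).$$

Let $g$ be a standard Gaussian vector, and let $\Gamma$ be a standard Gaussian matrix with $\nu$ columns. We use the following facts, in which $\lambda\ge0$.

* **(G1)** If $f$ is 1-Lipschitz, each event $\pm(f(g)-\mathbb Ef(g))\ge\lambda$ has probability at most $\exp(-\lambda^2/2)$ [4].
* **(G2)** If $\|T\|\le1$, then with probability at least $1-2\exp(-\lambda^2/2)$, all unit vectors $a$ satisfy $\big|\|T\Gamma a\|-\|T\|_F\big|\le\sqrt\nu+1+\lambda$. This is Gordon's inequality [8] combined with (G1).
* **(G3)** If $\Omega$ is a closed set of unit vectors and $\mathbb E\max_{y\in\Omega}g^Ty\le\sqrt\nu-1-\lambda$, then $\Omega$ meets $\ker\Gamma^T$ with probability at most $\exp(-\lambda^2/2)$ [9].
* **(G4)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [17].

We call a matrix $T$ with $\|T\|\le1$ *large* if $\|T\|_F^2\ge10^4\Lambda$. For a large $T$, we take $\nu=\lfloor\|T\|_F^2/100\rfloor$. Then $\nu\ge99\Lambda$ and $\nu\ge\|T\|_F^2/200$.

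Fix at most $m+n$ vectors $u$. By (G1) and (G2) with $\lambda=\sqrt\nu$, the following inequalities hold together, for all $a$ and all the fixed $u$, with probability greater than $1/2$:

$$\tfrac12\|T\|_F\|a\|\le\|T\Gamma a\|\le2\|T\|_F\|a\|,\qquad\|\Gamma^Tu\|\le2\sqrt\nu\,\|u\|.\tag{4.1}$$

The first lemma chooses a scaling of the variables. A superscript $+$ denotes the pseudoinverse.

**Lemma 4.1.** *For every $A\in\mathbb R^{m\times n}$, there are a positive diagonal matrix $D$ and a matrix $T$ with $n$ rows such that, with $B=AD$ and $\mathcal L=\operatorname{range}(T)^\perp$:*

*(a) $\|D^{-1}v\|\le\|v\|_\infty$ for all $v$;*

*(b) $\ker B\subset\mathcal L$, and $\|Bz\|\le2\|z\|$ for $z\in\mathcal L$;*

*(c) $\|T\|\le1$, $\|BT\|\le2$ and $\|T^+B^+\|\le4$;*

*(d) every row of $DT$ has squared norm at most $C(\|T\|_F^2+\Lambda)$.*

**Proof.** Define the continuous function

$$\varphi(\sigma)=\begin{cases}0,&0\le\sigma\le1,\\(\sigma-1)/2,&1<\sigma<2,\\1/\sigma,&\sigma\ge2.\end{cases}$$

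Let $w$ range over the probability vectors with all $w_j\ge1/(n(n+1))$. Put $D=\operatorname{diag}(w)^{-1/2}$, $B=AD$ and $\Phi=\varphi((B^TB)^{1/2})$. The map

$$w\longmapsto\left(\frac{\|\Phi e_j\|^2+1/n}{\|\Phi\|_F^2+1}\right)_{j=1}^n$$

is continuous and sends this compact convex set into itself. By Brouwer's theorem, it has a fixed point $w$. For this $w$, property (a) holds and

$$\|\Phi e_j\|^2/w_j\le\|\Phi\|_F^2+1,\qquad j=1,\dots,n.\tag{4.2}$$

Let $V_0,V_1,V_2$ be the spectral subspaces of $(B^TB)^{1/2}$ for the three intervals in the definition of $\varphi$. Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_i$ acts on $V_i$.

If $\Phi_1$ is not large, put $T_1=0$. Otherwise, choose $\Gamma$ satisfying (4.1) for the matrix $\Phi_1$ and the vectors $u=\Phi_1e_j$, and put

$$T_1=\frac{\Phi_1\Gamma}{2\|\Phi_1\|_F}.$$

In this case, $T_1$ has $\nu$ singular values, all in $[1/4,1]$. Hence $\|T_1\|_F^2\ge\nu/16\ge\|\Phi_1\|_F^2/3200$. In both cases,

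$$\operatorname{range}(T_1)\subset V_1,\qquad\|T_1^Te_j\|\le\|\Phi_1e_j\|,\qquad\|\Phi_1\|_F^2\le3200\|T_1\|_F^2+10^4\Lambda.\tag{4.3}$$

Set $T=[\,T_1\ \ \Phi_2\,]$. Then $V_0\subset\mathcal L\subset V_0\oplus V_1$, which proves (b). Equations (4.2) and (4.3) prove (d).

The two blocks of $T$ have orthogonal ranges, and so do the two blocks of $BT$. This gives $\|T\|\le1$ and $\|BT\|\le2$. Finally, write $B^+\xi=z_0+z_1+z_2$ with $z_i\in V_i$. Then

$$\|T^+B^+\xi\|^2\le16\|z_1\|^2+\|Bz_2\|^2\le16\big(\|Bz_1\|^2+\|Bz_2\|^2\big)\le16\|\xi\|^2.$$

This completes the proof of (c). ∎

The reduction below discards $\mathcal L$ together with a random subspace of the remaining directions.

**Lemma 4.2.** *For every $A\in\mathbb R^{m\times n}$ and $\eta>0$, there is a matrix $W$, possibly without rows, such that $WA$ has full row rank, (2.6) holds, and*

$$\chi(\xi)\le\frac{C\sqrt\Lambda}{\eta}\,\|\xi\|\quad\text{for all }\xi,\qquad\mathbb E\chi(g)\le\frac{C\sqrt{m+n}}{\eta}.\tag{4.4}$$

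**Proof.** Replacing $A$ by $3A/\eta$, we may assume $\eta=3$. Take $D,B,T,\mathcal L$ from Lemma 4.1. If $T$ is not large, put $\Gamma=0$. If $T$ is large, draw a new Gaussian matrix $\Gamma$ and require (4.1) for $T$, with the rows of $BT$ as the vectors $u$. One more condition on $\Gamma$ is imposed in Step 2.

Put $\mathcal N=\mathcal L+\operatorname{range}(T\Gamma)$, and choose $W$ with independent rows and

$$\ker W=B\mathcal N+\operatorname{range}(A)^\perp.$$

The rows of $W$ lie in $\operatorname{range}(A)$, so $WA$ has full row rank. Since $\ker B\subset\mathcal L$, we have $\ker(WA)=D\mathcal N$.

*Step 1: the discarded constraints.* Let $v=Dz$ with $z=z'+T\Gamma a$ and $z'\in\mathcal L$. The two summands are orthogonal. Thus $\|Bz'\|_\infty\le2\|z\|$. If $T$ is large, (4.1) also gives

$$\|BT\Gamma a\|_\infty\le4\sqrt\nu\,\|a\|\le\frac{8\sqrt\nu}{\|T\|_F}\,\|z\|\le\|z\|.$$

Therefore $\|Av\|_\infty\le3\|z\|\le3\|v\|_\infty$, which is (2.6).

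*Step 2: the noise.* Define the seminorm

$$\psi(\zeta)=\min_a\|DT(\zeta+\Gamma a)\|_\infty.$$

For $\zeta=T^+B^+\xi$, we have $B^+\xi-T\zeta\in\mathcal L$. Hence every $v=DT(\zeta+\Gamma a)$ satisfies $WAv=W\xi$, and

$$\chi(\xi)\le\psi(T^+B^+\xi).$$

We have $\|T^+B^+\|\le4$. By Jensen's inequality, the mean of a seminorm does not decrease when the covariance of a centered Gaussian vector increases. It is therefore enough to prove

$$\psi(\zeta)\le C\sqrt\Lambda\,\|\zeta\|,\qquad\mathbb E\psi(g)\le C\sqrt{m+n}.\tag{4.5}$$

Let $V$ be the largest squared row norm of $DT$. If $T$ is not large, then $V\le C\Lambda$. Thus $\psi(\zeta)\le\sqrt V\|\zeta\|$ and $\mathbb E\psi(g)\le\sqrt{2V\ln(2n)}\le C\Lambda$, and (4.5) follows.

Assume now that $T$ is large. Then $V\le C\nu$ and $\nu\le n/100$. Put

$$R^2=2V\ln(256n/\nu),\qquad K=\{\zeta:\|DT\zeta\|_\infty\le R\}.$$

Each of the $n$ slabs defining $K$ has Gaussian measure at least $1-\nu/(256n)$. By (G4), $\mathbb P(g\in K)\ge\exp(-\nu/128)$. Applying the lower-tail bound in (G1) to the Euclidean distance from $K$, we obtain

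$$\mathbb E\operatorname{dist}(g,K)\le\sqrt\nu/8.\tag{4.6}$$

Let $h_K$ be the support function of $K$. Let $\Omega$ be the closed set of unit vectors $y$ with $h_K(y)\le\sqrt\nu/8$. For $y\in\Omega$, we have $g^Ty\le\sqrt\nu/8+\operatorname{dist}(g,K)$. By (4.6) and (G3) with $\lambda=\sqrt\nu/2$, the set $\Omega$ meets $\ker\Gamma^T$ with probability at most $\exp(-\nu/8)<1/2$. We can therefore fix $\Gamma$ so that (4.1) holds and $\Omega\cap\ker\Gamma^T=\emptyset$.

The polyhedron $\{\psi\le R\}=K+\operatorname{range}(\Gamma)$ has support function $h_K$ on $\ker\Gamma^T$ and $+\infty$ elsewhere. Consequently, it contains the Euclidean ball of radius $\sqrt\nu/8$. This gives

$$\psi(\zeta)\le\frac{8R}{\sqrt\nu}\,\|\zeta\|\le C\sqrt\Lambda\,\|\zeta\|.$$

Finally, split $g$ into its nearest point in $K$ and a remainder. From (4.6),

$$\mathbb E\psi(g)\le R+\frac{8R}{\sqrt\nu}\,\mathbb E\operatorname{dist}(g,K)\le2R\le C\sqrt{\nu\ln(256n/\nu)}\le C\sqrt n.$$

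This proves (4.5). ∎

**Theorem 4.1.** *Let $A$ be normalized and let $\delta>0$. In each case below, there is a reduction method with one direction that stops the flow (2.4) at a prescribed time and has the stated error for every admissible $b$ and every $\|c\|_\infty\le1$.*

*(i) For all $\|\xi\|_\infty\le\delta$,*

$$E\le C\,(m\ln(6m))^{1/4}\sqrt\delta.$$

*(ii) Let $0<\beta<1$ be given. If the $\xi_i$ are independent, centered and bounded in modulus by $\delta$, then with probability at least $1-\beta$,*

$$E\le C\,m^{1/4}\sqrt{\delta/\beta}.$$

**Proof.** We apply Lemma 4.2 and use $n\le2m$.

In case (i), take $\eta=(m\Lambda)^{1/4}\sqrt\delta$. Since $\|\xi\|\le\sqrt m\,\delta$, equation (4.4) gives $\chi(\xi)\le C_0\eta$ for an absolute constant $C_0$.

In case (ii), take $\eta=m^{1/4}\sqrt{\delta/\beta}$. Let $r$ be a vector of independent random signs. Convexity in each coordinate, followed by Jensen's inequality, gives

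$$\mathbb E\chi(\xi)\le\delta\,\mathbb E\chi(r)\le\sqrt{\pi/2}\,\delta\,\mathbb E\chi(g)\le C_0\beta\eta.$$

By Markov's inequality, $\chi(\xi)\le C_0\eta$ with probability at least $1-\beta$.

Put $\mu=\theta=C_0\eta$. If $\eta\le1/4$ and $\theta\le1$, we stop the flow at $t=\ln(1/\theta)$. Lemma 2.1 gives $E\le C\eta$ whenever $\chi(\xi)\le\theta$. If the flow does not exist up to that time, we return its starting point.

If $\eta>1/4$ or $\theta>1$, we return the starting point, whose error is at most $2\le C\eta$. By (2.7), every output satisfies (2.3) with $Z=\operatorname{span}\{WAe\}$. ∎

Let $\xi$ be uniform on $[-\delta/2,\delta/2]^m$. Define $\epsilon^*(m,k,\delta)$ as the infimum of the numbers $\epsilon$ with the following property. For every normalized $A$ with $m$ rows and every $\|c\|_\infty\le1$, some reduction method with $k$ directions satisfies $\mathbb P(E\le\epsilon)\ge2/3$ for each admissible $b$.

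**Corollary 4.1.** *Let $m=2N+1$, where $N$ is a positive multiple of $256$. Let $1\le k\le N/256$ and $0<\delta\le10^{-5}$. Then, with absolute constants,*

$$\epsilon^*(m,k,\delta)=\Theta\big(\min\{1,\ m^{1/4}\sqrt\delta\}\big).$$

*For $k\ge2$, the same holds for noise uniform on $[0,\delta]^m$.*

**Proof.** Combine Theorems 3.1 and 4.1(ii) with the bound $E\le2$ at the starting point. For noise on $[0,\delta]^m$, first subtract $\delta e/2$ from $\tilde b$. This adds only the direction $We$ to $Z$. ∎

**Remark 4.1.** Theorem 4.1 is an existence result for $W$ and concerns the continuous flow. It does not bound the cost of computing $W$, and it makes no claim about the discrete iterates of PFMTRLP.

## 5 Explicit examples

In this section, the noise is chosen in the worst case subject to $\|\xi\|_\infty\le\delta$.

### 5.1 A transportation problem

The square-root loss also occurs for sparse matrices. Define $A\in\mathbb R^{(n+1)\times n}$ by

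$$(Ax)_i=\tfrac12(x_{i-1}+x_i),\qquad i=1,\dots,n+1,\qquad x_0=x_{n+1}=0.\tag{5.1}$$

This is the constraint matrix of a transportation problem whose bipartite graph is a path. It is normalized and has one redundant row, and $2A$ is totally unimodular.

**Theorem 5.1.** *Let $0<\delta\le10^{-5}$, $h=\lceil2/\sqrt\delta\rceil$ and $n+1=2hl$ with an integer $l\ge k+1$. For the matrix (5.1), every reduction method with $k$ directions has $\|Ax-b\|_\infty\ge\sqrt\delta/16$ for some admissible $b$ and some $\|\xi\|_\infty\le\delta$.*

**Proof.** Put $\epsilon=\sqrt\delta/16$.

Assume first that $d\ge l$. Some nonzero $v\in\ker(WA)$ vanishes at the $l-1$ indices $2h,4h,\dots,2h(l-1)$. With $v_0=v_{n+1}=0$, every index is within distance $h$ of a zero of $v$. Since $\big||v_i|-|v_{i-1}|\big|\le2\|Av\|_\infty$, we have $\|v\|_\infty\le2h\|Av\|_\infty$. Lemma 3.1 gives an error of at least $1/(6h)\ge\sqrt\delta/15$.

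Assume now that $d\le l-1$. By (3.1), $\dim\mathcal M\le2l-1$. The $hl-1\ge2l$ rows numbered $2,4,\dots,n-1$ have disjoint supports and unit $\ell_1$-norm. Hence a vector $y^0$ as in Lemma 3.2 exists, and we take $b$ from that lemma.

Divide the rows into $2l$ consecutive blocks of length $h$. There is a nonzero $y\perp\mathcal M$ such that $(-1)^iy_i$ is constant on each block. Only the block boundaries contribute to $A^Ty$, so $\|A^Ty\|_1\le\|y\|_1/h$.

Take $\xi=\delta\operatorname{sign}(y)$. If the error were smaller than $\epsilon$, then (3.2) would give

$$\delta\|y\|_1=y^TAv<\frac{32\epsilon}{h}\,\|y\|_1\le\delta\|y\|_1,$$

which is a contradiction. ∎

### 5.2 The QR preprocessing

We say that a reduction method is *of QR type* if $Z=\operatorname{span}\{WAe\}$ and $W=Q_1^T$, where $Q_1$ is an orthonormal basis of the span of some selected columns of $A$. This includes PFMTRLP with any pivoting rule and any rank tolerance that do not depend on $\tilde b$.

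**Theorem 5.2.** *Let $H$ be a Hadamard matrix of order $N\ge8$ whose first row is $e^T$, and let $0<\delta\le10^{-5}$. In each case below, every method of the stated type has $\|Ax-b\|_\infty\ge\epsilon$ for some admissible $b$ and some $\|\xi\|_\infty\le\delta$.*

*(i) The method is of QR type, $\epsilon=\frac1{14}\min\{1,\sqrt{N\delta}\}$ and $A=A(H,6\epsilon)$.*

*(ii) The method is of QR type and uses the exact rank, $\epsilon=1/7$ and $A=A(H,\delta)$.*

**Proof.** Write $A=A(H,\tau)$. In both cases, $\delta\le\epsilon\le1/7$ and $32\tau\epsilon\le N\delta$. Let $H_j$ be the $j$th column of $H$. By (3.4), the columns of $A$ form pairs

$$a_j^\pm=\Big(\tfrac12e_j,\ \ \pm\frac\tau{2N}H_j,\ \ \tfrac12e_1^Te_j\Big).$$

Call an index $j$ *complete* if both of its columns are selected. The columns of $A$ are independent, so every index is complete in case (ii).

Assume first that two distinct indices $i,j\ge2$ are complete. The vectors $y^0=(e_i-e_j,0,0)$ and $y=(0,H_j,0)$ lie in $\operatorname{range}(Q_1)$ and are orthogonal to $Ae=(e,0,1)$. Hence they are orthogonal to $\mathcal M$. They satisfy $\|A^Ty^0\|_1=\|y^0\|_1$ and $\|A^Ty\|_1=\tau$.

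Take $b$ from Lemma 3.2 and $\xi=\delta y$. An error smaller than $\epsilon$ would imply $N\delta=y^TAv<32\tau\epsilon$, which is false.

It remains to treat case (i) with at most two complete indices. For $v=(p+q,p-q)$, we have

$$(a_j^\pm)^TAv=\tfrac12(1+e_1^Te_j)\,p_j\pm\frac{\tau^2}{2N}\,q_j.$$

Set $p_j=q_j=0$ for the complete indices. For each other index, set $q_j=1$ and choose $p_j$ with $|p_j|\le1/N$ so that this expression vanishes for the selected column, if there is one. Then $v\in\ker(WA)$ and $\|v\|_\infty\le1+1/N$.

The first row of $H$ gives $\|Av\|_\infty\ge\tau(N-2)/N\ge\frac\tau2\|v\|_\infty$. By Lemma 3.1, the error is at least $\tau/6=\epsilon$. ∎

**Remark 5.1.** For $\delta=1/N\le10^{-5}$, every method of QR type has worst-case error at least $1/14$ on the matrix in (i). On the same matrix, Theorem 4.1(i) gives error $O((\ln N/N)^{1/4})$. Thus, under worst-case noise, the QR reduction is not the best row reduction, even with an optimal rank tolerance.

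## 6 Conclusions

For normalized linear programs, we have determined how far the combination of a fixed row reduction and infeasible path following can be improved. Under uniform noise and the assumptions of Corollary 4.1, its best worst-case KKT error has order $\min\{1,m^{1/4}\sqrt\delta\}$. Under worst-case noise, this order is correct up to a factor $O((\ln m)^{1/4})$, while the QR reduction can have error $\Omega(\min\{1,\sqrt{m\delta}\})$. No step control removes these losses. A reduction method that has error $O(\delta)$ uniformly needs a number of directions proportional to $m$, and $m$ directions suffice.

Our lower bounds concern the constraint residual, not the objective value. They do not cover reductions chosen after inspecting $\tilde b$, or solvers that change the reduction during the iteration. It remains open whether the logarithm in Theorem 4.1(i) is necessary, and whether the factor $m^{1/4}$ occurs for sparse matrices.
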